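# When Compressed Learning Overfits a Regular Concept

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lv et al. showed that one epoch of the voted-perceptron learns a halfspace from a large enough Gaussian projection of the data, provided that the robust factor is at least of order $\epsilon^\alpha$ with $\alpha<1/4$. We determine how far this guarantee extends to learners that fit the sample more closely. Consider $m$ noiseless examples, a robust factor of at least $\epsilon^\alpha/2$, and a projection dimension $k\ge Cm^{2\alpha/(1+2\alpha)}$. Up to constants depending on $\alpha$, the worst-case expected error of the maximum-margin classifier is
$$\min\Big\{1,\ \big(\min\{\sqrt k,\,m^\alpha\}/m\big)^{1/(1+\alpha)}\Big\}.$$
For sufficiently large $k$, the voted-perceptron with $T$ epochs obeys the same law with $(Tm)^{\alpha/(1+2\alpha)}$ in place of $\sqrt k$. Hence, if $k$ and $T$ may be arbitrarily large, the condition $\alpha<1/4$ can be relaxed to $\alpha<1$ and no further. We also consider all nonnegative combinations of the compressed signed examples. Their training errors converge uniformly to their true errors, under every positive lower bound on the robust factor, if and only if $k=o(m^2)$.

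## 1 Introduction

In compressed learning [3], the learner sees a random $k$-dimensional projection of each example. The projection saves time and storage, and it is natural to expect that a larger $k$ buys more accuracy.

Lv, Zhang, Wang, Wang and Zhang [11] studied this problem for *regular* halfspace concepts, whose margins are positive but may be arbitrarily small. They describe the margins by a quantile function $\phi$, the *robust factor*, and prove learnability when $\phi(\epsilon)\ge C\epsilon^\alpha$ with $\alpha<1/4$. Their analysis runs the voted-perceptron [6] for one epoch, whereas their experiments use ten. They also remark that other learners with comparable guarantees could be substituted. We ask whether the result can be extended to further epochs, and to the maximum-margin classifier, at all large $k$.

Two lines of earlier work bear on this question. One controls the error through the dimension. Reeve and Kabán [16] obtain rates that are minimax optimal up to logarithms under a polynomial margin condition, using ensembles of empirical risk minimizers with a tuned $k$. For the maximum-margin classifier on separable data, the optimal bound in terms of dimension has order $k/m$ [2]. Such bounds are vacuous for $k\ge m$.

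The other uses the smallest margin $\gamma$. It gives bounds of order $1/(m\gamma^2)$ for the maximum-margin classifier (see [9]), and shows that prolonged training does not overfit when $\gamma$ is fixed [17]. For a regular concept, however, the smallest margin in the sample can be of order $m^{-\alpha}$. The two approaches together thus reach the order $\min\{k,m^{2\alpha}\}/m$. This says nothing when $k\ge m$ and $\alpha\ge1/2$, and it does not tell us whether overfitting occurs.

In this paper we prove matching upper and lower bounds for noiseless labels and $\phi(\epsilon)\ge\epsilon^\alpha/2$.

- **Maximum margin (Theorem 4).** This classifier attains the minimax rate when $k$ is a large constant times $m^{2\alpha/(1+2\alpha)}$. Its worst-case error then *increases* as $k^{1/(2+2\alpha)}$ until it saturates.
- **Voted-perceptron (Theorem 5).** For sufficiently large $k$, its worst-case error increases polynomially with the number of epochs and saturates at the same level. For $\alpha<1/3$, which includes the range of [11], every $k\ge m$ is sufficiently large.
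- **General robust factors (Theorem 12).** With no polynomial condition, compression prevents overfitting by every learner that outputs a nonnegative combination of signed examples, exactly when $k=o(m^2)$.

The lower bounds are worst-case statements: the distribution may depend on $m$, $k$ and $T$.

Several of our tools are borrowed. Gaussian widths are used to study projected convex sets in [1, 14]. Counting active constraints by Stein's identity goes back to [12], and combining Šidák's lemma with Gaussian measure estimates is familiar from vector balancing [7]. Our hard distribution combines a few shared coordinates with private coordinates that can be memorized, as do the models in [18, 21]. The tendency of small margins to push the maximum-margin classifier toward spurious features is discussed in [13].

## 2 Preliminaries

Examples are unit vectors $x\in\mathbb R^n$ drawn from $\mathcal D$, with labels $y=\operatorname{sign}(w\cdot x)$ for a unit vector $w$. We write $z=yx$ for the signed example and $v=w\cdot z$ for its margin. The training set $S=(z_1,\dots,z_m)$ is i.i.d. The $k\times n$ matrix $R$ has independent $N(0,1/k)$ entries and is independent of $S$. For $h\in\mathbb R^k$, let
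$$\mathrm{err}_{\mathcal D}(h)=\Pr_z\{h\cdot Rz\le0\},$$
and let $\mathrm{err}_S(h)$ be the corresponding fraction of $S$. Expected errors are taken over both $S$ and $R$.

### 2.1 Regular Concepts and Two Learners

Following [11], a pair $(w,\mathcal D)$ is *regular* if $v>0$ almost surely. Its *robust factor* is
$$\phi(\epsilon)=\sup\{\ell\in[0,1]:\Pr\{v\le\ell\}\le\epsilon\}.$$
For $\psi:(0,1)\to(0,1]$, let $\mathcal C(\psi)$ be the class of all pairs, in all dimensions $n$, with $\phi\ge\psi$. We write $\mathcal A_\alpha$ for the class with $\psi(\epsilon)=\epsilon^\alpha/2$. Membership in $\mathcal A_\alpha$ is equivalent to
$$\Pr\{v\le t\}\le(2t)^{1/\alpha}\quad\text{for all }t>0.\tag{1}$$

The *maximum-margin classifier* is the point $p$ of $R\,\mathrm{conv}(S)$ nearest to the origin. It satisfies $p\cdot Rz_i\ge\|p\|^2$, with equality whenever $Rz_i$ has positive weight in a convex combination representing $p$. If no hyperplane through the origin separates the compressed sample, then $p=0$ and its error is $1$.

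The *perceptron* starts at $h_0=0$ and passes through $S$ in the same order $T$ times. It adds $Rz_i$ to its current vector $h$ whenever $h\cdot Rz_i\le0$. The *voted-perceptron* $f_T$ is the majority vote of the vectors $h_1,\dots,h_{Tm}$ held after the $Tm$ steps [6].

### 2.2 Random Projection

We use the following known facts, in which $\xi$ is a standard Gaussian vector.

**Theorem 1.**

*(i) [4] Let $V$ be a fixed subspace of dimension at most $q$, let $t\ge0$, and put $\theta=(\sqrt q+t)/\sqrt k$. With probability at least $1-2e^{-t^2/2}$, all $u,u'\in V$ satisfy*
$$|Ru\cdot Ru'-u\cdot u'|\le(2\theta+\theta^2)\|u\|\|u'\|.$$

*(ii) [8] Let $U$ be a closed set of unit vectors. With probability at least $1-e^{-t^2/2}$,*
$$\min_{u\in U}\sqrt k\,\|Ru\|\ge\sqrt k-1-\mathbb E\sup_{u\in U}\xi\cdot u-t.$$

*(iii) [19] The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.*

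*(iv) [20] Every closed set $B$ satisfies $\mathbb E\,\mathrm{dist}(\xi,B)^2\le2\log(1/\Pr\{\xi\in B\})$.*

## 3 The Cone of a Regular Sample

In this section the sample is fixed and all its margins $v_i$ are positive. Let $V$ be its span and $\mathcal K$ the cone of its nonnegative combinations. For $M\ge1$ and $u\in V$, define
$$d=\sum_ie^{-M^2v_i^2/2},\qquad \|u\|_v=\min\Big\{\sum_i|c_i|v_i:\ u=\sum_ic_iz_i\Big\}.$$
The number $d$ is a smoothed count of the margins below $1/M$. For $u\in\mathcal K$ we have $\|u\|_v\le w\cdot u\le\|u\|$. Write $G=\sqrt kR$.

### 3.1 Lengths after Projection

**Lemma 2.** *Let $B=\{u\in\mathbb R^n:|u\cdot z_i|\le Mv_i\text{ for all }i\}$ and $D=\mathrm{dist}(\xi,B)$. Then $\mathbb ED^2\le4d$ and*
$$\xi\cdot u\le D\|u\|+M\|u\|_v\qquad(u\in V).\tag{2}$$
*Suppose that $k\ge256(d+M^2)$, and put*
$$\sigma(G)=\min\big\{\|Gu\|:\ u\in V,\ \|u\|=1,\ \|u\|_v\le\sqrt k/(8M)\big\}.$$
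*Then $\sigma(G)\ge\sqrt k/2+1$ with probability at least $1-e^{-k/128}$. Whenever $\sigma(G)\ge\sqrt k/2$,*
$$\sqrt k\|u\|\le2\|Gu\|\quad(u\in\mathcal K),\qquad\sqrt k\|u\|\le2\|Gu\|+8M\|u\|_v\quad(u\in V).\tag{3}$$

*Proof.* Write $d=d_1+d_2$, where $d_1$ collects the indices with $Mv_i\le1$. The corresponding examples span a subspace $L$ of dimension at most $2d_1$. Within $L^\perp$, the slab of any other index has Gaussian measure at least
$$1-e^{-M^2v_i^2/2}\ge\exp\big(-2e^{-M^2v_i^2/2}\big).$$
Applying Theorem 1(iii) and (iv) in $L^\perp$ gives $\mathbb ED^2\le2d_1+4d_2$. Splitting $\xi$ into its nearest point in $B$ and the remainder gives (2).

By (2), the set defining $\sigma$ has Gaussian width at most $2\sqrt d+\sqrt k/8\le\sqrt k/4$. Theorem 1(ii) with $t=\sqrt k/8$ gives $\sigma\ge\frac58\sqrt k-1\ge\frac12\sqrt k+1$ with the stated probability. This set contains all unit vectors of $\mathcal K$, and any unit vector of $V$ outside it has $8M\|u\|_v>\sqrt k$. Hence (3) holds. ∎

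### 3.2 Support Vectors

If $p\ne0$, let $s$ be the smallest size of a set $I$ with $p\in\mathrm{conv}\{Rz_i:i\in I\}$. If $p=0$, let $s=0$. To handle regular concepts, we need a bound on $s$ that charges only a constant for each example of small margin, however small that margin is.

**Proposition 3.** *For every $M\ge1$, we have $\mathbb E_R\,s\le C(d+M\sqrt k)$, where $C$ is an absolute constant.*

*Proof.* In this proof we rescale $p$ to be the nearest point of $G\,\mathrm{conv}(S)$. If $p\ne0$, take the lexicographically first smallest set $I$, and write $p=Gz$ with $z\in\mathrm{conv}\{z_i:i\in I\}$. By minimality, the points $Gz_i$, $i\in I$, are affinely independent and have positive weights. They lie on the hyperplane $\{u:p\cdot u=\|p\|^2\}$, so they are linearly independent and $s\le k$.

If $k<256(d+M^2)$, then $k\le512d$ or $k\le23M\sqrt k$, and we are done. Assume therefore that $k\ge256(d+M^2)$.

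Let $\rho e$, with $\|e\|=1$ and $\rho>0$, be the point of $\mathrm{conv}(S)$ nearest to the origin. Put
$$g=Ge,\qquad r=\|g\|/\sqrt k,\qquad\beta=e\cdot z,\qquad\Delta=z-\beta e,\qquad X=-g\cdot G\Delta.$$
Then $\beta\ge\rho$ and $\|p\|\le\rho\|g\|$.

*Step 1: the divergence of $p$.* The choice of $I$ partitions $\{G:p\neq0\}$ into finitely many semialgebraic sets, and almost every $G$ is interior to its set. Near such a $G$, let the $s-1$ columns of $Y$ span the directions of the affine hull of $\{z_i:i\in I\}$. Put $W=GY$, and let $\Pi$ be the orthogonal projection onto the range of $W$. The point $p$ is determined by $W^Tp=0$. Differentiating along $\dot G=be^T$ gives
$$\dot p=\beta(b-\Pi b)-(b\cdot p)\,W(W^TW)^{-1}Y^Te.$$
As a linear map of $b$, the second term has trace zero because $W^Tp=0$. Thus
$$\mathrm{div}_g\,p=(k+1-s)\beta.$$

*Step 2: integration by parts.* Let $\chi=\min\{1,(\sigma(G)-\sqrt k/2)_+\}$, which is $1$-Lipschitz. Where $\chi>0$, (3) holds and $p\ne0$.

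The map $G\mapsto p$ is continuous and semialgebraic, and has linear growth. Along any line, each of its coordinates therefore consists of a uniformly bounded number of monotone $C^1$ pieces. So $\chi p$ is absolutely continuous on lines and has Gaussian-integrable partial derivatives. We may integrate by parts in $g$. Since $g\cdot p=\beta\|g\|^2-X$ and $|\nabla_g\chi\cdot p|\le\rho\|g\|$, this gives
$$\mathbb E[\chi(s-1)\beta]\le\mathbb E[\chi\beta(k-\|g\|^2)]+\mathbb E[\chi X]+\rho\sqrt k.\tag{4}$$

*Step 3: the two expectations.* Suppose that $\chi>0$. By (3), $\beta\le\|z\|\le2\rho r$. By Cauchy–Schwarz, the first expectation on the right of (4) is at most $3\rho\sqrt k$.

Since $z,e\in\mathcal K$, we have $\|\Delta\|_v\le4\rho r$. Expanding $\|\beta g+G\Delta\|^2\le\beta^2\|g\|^2$ gives $\|G\Delta\|^2\le2\beta X\le4\rho rX$.

The component of $-G^Tg/\|g\|$ in $e^\perp$ is standard Gaussian on $e^\perp$ and independent of $g$. Add an independent coordinate along $e$ to obtain a standard Gaussian vector $\xi$. Then $X=\sqrt k\,r\,\xi\cdot\Delta$, and (2) and (3) give
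$$X\le4rD\sqrt{\rho rX}+32M\rho r^2D+4M\sqrt k\,\rho r^2.$$
The first term is at most $X/2+8\rho r^3D^2$. Consequently
$$X\le\rho\,\big(16r^3D^2+64Mr^2D+8M\sqrt k\,r^2\big).$$
The variables $r$ and $D$ are independent, with $\mathbb Er^2=1$, $\mathbb Er^3\le2$ and $\mathbb ED\le2\sqrt d\le\sqrt k/8$. Hence $\mathbb E[\chi X]\le\rho(128d+16M\sqrt k)$.

Since $\beta\ge\rho$, inequality (4) now yields $\mathbb E[\chi(s-1)]\le128d+20M\sqrt k$. Finally, $\mathbb E[(1-\chi)s]\le ke^{-k/128}$ is bounded by an absolute constant. ∎

## 4 Learning Rates for Regular Halfspace Concepts

Fix $\alpha>0$. In this section, all constants, including those implied by $\asymp$, depend only on $\alpha$, and $m$ is larger than such a constant.

### 4.1 Main Results

Define
$$k_*=m^{2\alpha/(1+2\alpha)},\qquad\mathcal R(A)=\min\big\{1,(A/m)^{1/(1+\alpha)}\big\}.$$

**Theorem 4.** *If $k\ge Ck_*$, the maximum-margin classifier satisfies*
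$$\sup_{(w,\mathcal D)\in\mathcal A_\alpha}\mathbb E\,\mathrm{err}_{\mathcal D}(p)\ \asymp\ \mathcal R\big(\min\{\sqrt k,m^\alpha\}\big).$$

At $k\asymp k_*$ this rate is $m^{-1/(1+2\alpha)}$, which no learner can improve (Lemma 8). Smaller orders of $k$ must be excluded, because the compressed sample may then be non-separable. In the worst case, the best projection thus has the smallest order of dimension that keeps the sample separable.

**Theorem 5.** *Let $A_T=\min\{(Tm)^{\alpha/(1+2\alpha)},m^\alpha\}$. If $k\ge Ck_*$, then for every $T\ge1$,*
$$\sup_{(w,\mathcal D)\in\mathcal A_\alpha}\mathbb E\,\mathrm{err}_{\mathcal D}(f_T)\le C\,\mathcal R(A_T).$$
*If $k\ge C\,(m\mathcal R(A_T))^2\log m$, this supremum is also at least $c\,\mathcal R(A_T)$.*

The case $T=1$ follows from standard arguments. The new content is the dependence on $T$. Since $m\mathcal R(A_T)\le m^{2\alpha/(1+\alpha)}$, the lower bound covers every $k\ge m$ when $\alpha<1/3$.

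The two theorems immediately locate the limit of the exponent in [11].

**Corollary 6.** *For either learner, take the supremum of the expected error over $\mathcal A_\alpha$, over all $k\ge Ck_*$ and, for the voted-perceptron, over all $T$. This supremum has order $m^{-(1-\alpha)/(1+\alpha)}$ if $\alpha<1$, and is bounded away from zero if $\alpha\ge1$.*

### 4.2 Proofs

We begin with the estimates shared by the upper bounds. Let $\mathcal G$ be the event that $\|Ru\|\ge\|u\|/2$ for all $u\in\mathcal K$ and $\|Rz_i\|\le2$ for all $i$. Write $v_{\min}=\min_iv_i$.

**Lemma 7.** *Draw $m$ or $m+1$ examples from a pair in $\mathcal A_\alpha$, and let $k\ge Ck_*$.*

*(a) For $M\ge1$, $\mathbb Ed\le CmM^{-1/\alpha}$. If $\alpha<1$, then $\mathbb E[1/v_{\min}]\le Cm^\alpha$.*

*(b) The event $\mathcal G$ fails with probability at most $C/m$.*

*(c) Let $A\ge1$, and let the coefficients $\lambda_i\ge0$ depend on the sample and on $R$. If $\mathbb E\big[1_{\mathcal G}\|\sum_i\lambda_iRz_i\|\big]\le C'A$, then $\mathbb E\,\#\{i:\lambda_i\ge1/4\}\le Cm\mathcal R(A)$.*

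*Proof.* By (1),
$$\mathbb Ee^{-M^2v^2/2}\le\int_0^\infty(2t)^{1/\alpha}M^2te^{-M^2t^2/2}\,dt,\qquad\mathbb E\frac1{v_{\min}}\le m^\alpha+\int_{m^\alpha}^\infty(m+1)(2/u)^{1/\alpha}\,du.$$
These give (a).

For (b), take $M=\sqrt{k_*}$, so that $\mathbb Ed=O(k_*)$. As $d$ is a sum of independent variables in $[0,1]$, we have $\Pr\{d>k/512\}\le e^{2\mathbb Ed-k/512}$. Lemma 2, together with Theorem 1(i) applied to each $z_i$, shows that $\mathcal G$ fails with probability at most $Cme^{-ck}\le C/m$.

On $\mathcal G$ we have $\sum_i\lambda_iv_i\le2\|\sum_i\lambda_iRz_i\|$. For any $t>0$, the count in (c) is therefore at most
$$\#\{i:v_i\le t\}+\frac8t\Big\|\sum_i\lambda_iRz_i\Big\|.$$
By (1) and (b), its expectation is $O(mt^{1/\alpha}+A/t+1)$. If $A\le m$, take $t=(A/m)^{\alpha/(1+\alpha)}$. If $A>m$, the claim is trivial. ∎

Suppose that the perceptron has made $n_i$ updates on $z_i$, and $N$ updates in total. Its vector is $R\zeta$, where $\zeta=\sum_in_iz_i$. On $\mathcal G$, each update increases $\|R\zeta\|^2$ by at most $4$. Thus
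$$\sum_in_iv_i\le\|\zeta\|\le2\|R\zeta\|\le4\sqrt N,\qquad\text{and hence}\qquad\sqrt N\le4/v_{\min}.\tag{5}$$

Near the minimax rate, the classical lower bound of [5] suffices. We include its short proof.

**Lemma 8.** *Every learner has worst-case expected error at least $c\,\mathcal R(\sqrt{k_*})=c\,k_*/m$ on $\mathcal A_\alpha$.*

*Proof.* Let $q=\lfloor k_*\rfloor$. Give each basis vector $e_1,\dots,e_q$ probability $1/m$, and give the remaining probability to $e_0$. Take $w=e_0/\sqrt2+\sum_{i=1}^q\pm e_i/\sqrt{2q}$ with independent random signs. Condition (1) holds because $q/m\le k_*^{-1/(2\alpha)}$. Each $e_i$, $i\ge1$, is absent from the sample with probability at least $1/4$, and its label is then unpredictable. The average error is at least $q/(8m)$. ∎

With probability tending to one, this sample contains at least $q/2$ distinct basis vectors. If $k\le k_*/5$, Wendel's formula [22] shows that their signed projections are separable with probability tending to zero. This explains the restriction on $k$ in Theorem 4.

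The remaining lower bounds use one construction. A few examples of tiny margin push the classifier in a direction that is wrong for a much larger group. The learner repairs the damage by memorizing the members of that group which it has seen.

*Example 9.* Let $L\sqrt{k_*}\le A\le\min\{m^\alpha,m\}$. For constants $c_0$ and $L$ to be chosen, put
$$\epsilon=c_0\mathcal R(A),\qquad\gamma_0=1/A,\qquad\gamma_1=\epsilon^\alpha,\qquad K=2m\epsilon,\qquad\mu=m\gamma_0^{1/\alpha}\ge1.$$
Direct substitution gives
$$K\gamma_0\gamma_1=2c_0^{1+\alpha},\qquad\gamma_0/\gamma_1=c_0^{-\alpha}\big(\sqrt{k_*}/A\big)^{(1+2\alpha)/(1+\alpha)}.$$
Set $\delta=10^{-3}$. Choose $c_0\le1/100$ small and then $L$ large, so that
$$\gamma_1\le\delta,\qquad K\gamma_0\gamma_1\le\delta,\qquad\gamma_0/\gamma_1\le\min\{\delta,2^{-\alpha}\}.\tag{6}$$
In particular, $K\gamma_0^2\le\delta^2$ and $\gamma_0^{1/\alpha}\le\epsilon/2$.

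Take unit vectors $a,b$ with $a\cdot b=-1/2$, and let $w=a+b$. Then $\|w\|=1$ and $w\cdot a=w\cdot b=1/2$. Let $e_0,\dots,e_J$, with $J=m^3$, be orthonormal and orthogonal to $a$ and $b$. Put $\sigma_i=\sqrt{1-\gamma_i^2}$ and $\kappa=\sqrt{1-\sigma_0^2/4}$. The distribution is uniform within each row of the following table.

| Type | Points | Total probability | Margin |
|---|---|---|---|
| thin | $a_\pm=\gamma_0a\pm\sigma_0e_0$ | $\gamma_0^{1/\alpha}$ | $\gamma_0/2$ |
| bulk | $b_j=\gamma_1b+\sigma_1e_j$, $1\le j\le J$ | $\epsilon/2$ | $\gamma_1/2$ |
| easy | $o=\kappa w+\sigma_0e_0/2$ | the remainder | $\kappa\ge\sqrt3/2$ |

Condition (1) holds, so this pair belongs to $\mathcal A_\alpha$.

Call a sample *typical* if:

- its first example is $o$;
- at most $K$ of its examples differ from $o$;
- no bulk point occurs twice;
- its subsequence of thin examples changes sign at least $\mu/8$ times.

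The number $H$ of thin examples is binomial with mean $\mu\ge1$, so $H\ge\max\{2,\mu/2\}$ with probability at least $1/4$. For $\mu\le4$ this follows by comparison with $\mathrm{Bin}(m,1/m)$, and for $\mu>4$ by considering the median. Given such an $H$, there are at least $(H-1)/2\ge\mu/8$ sign changes with probability at least $1/2$. The other conditions fail with total probability at most $\epsilon+o(1)$, since $m\epsilon\ge c_0k_*\to\infty$.

A sample is therefore typical with probability at least $1/10$. Given any sample, a test example is an unseen bulk point with probability at least $\epsilon/4$.

**Proposition 10.** *In Example 9, if $k\ge A^2$, then $\mathbb E\,\mathrm{err}_{\mathcal D}(p)\ge c\,\mathcal R(A)$.*

*Proof.* Fix a typical sample. Let $V_0$ be spanned by $a,b,e_0$ and the vectors $e_j$ of the sampled bulk points. Put $\eta=\sqrt K\gamma_0$, so that $\gamma_0\le\eta\le\delta$. By Theorem 1(i), with probability $1-o(1)$,
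$$|Ru\cdot Ru'-u\cdot u'|\le5\eta\|u\|\|u'\|\qquad(u,u'\in V_0).\tag{7}$$
We claim that (7) implies $p\cdot Rb<0$. Suppose instead that $p\cdot Rb\ge0$.

Write $p=Rz$ for a convex combination $z=\lambda_+a_++\lambda_-a_-+\lambda_oo+\sum_j\lambda_jb_j$, and let $\nu=\|z\|>0$. Both thin points occur in the sample, so $\gamma_0a\in\mathrm{conv}(S)$. Therefore
$$\|p\|^2\le\gamma_0\|Ra\|\,\|Rz\|\le2\gamma_0\nu.$$
Put $\bar e=\sum_j\lambda_je_j$ and $\Lambda=\sum_j\lambda_j\le\sqrt K\|\bar e\|$. Every bulk point of positive weight satisfies $p\cdot Rb_j=\|p\|^2$. Summing with the weights $\lambda_j$ gives
$$2\eta\nu\|\bar e\|\ \ge\ \Lambda\|p\|^2=\gamma_1\Lambda\,p\cdot Rb+\sigma_1\,p\cdot R\bar e\ \ge\ \sigma_1^2\|\bar e\|^2-5\eta\nu\|\bar e\|.$$
Thus $\|\bar e\|\le8\eta\nu$, and (6) gives $\gamma_1\Lambda\le8\delta\nu$. Moreover, $p\cdot Ra_\pm\ge0$ and (7) give $|z\cdot e_0|\le7\eta\nu$. With $\lambda=\gamma_0(\lambda_++\lambda_-)$, we obtain
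$$\|z-\lambda a-\kappa\lambda_ow\|\le23\delta\nu,\qquad\lambda+\kappa\lambda_o\ge(1-23\delta)\nu.$$
It follows that
$$p\cdot Ro\ge\kappa(\lambda/2+\kappa\lambda_o)-28\delta\nu>0.3\,\nu>\|p\|^2,$$
so $\lambda_o=0$. But then $p\cdot Rb\le-\lambda/2+28\delta\nu<0$, a contradiction.

For an unseen bulk point $b_j$, the vector $Re_j$ is symmetric and independent of the restriction of $R$ to $V_0$. By the claim, $p\cdot Rb_j<0$ with conditional probability at least $1/2$. ∎

**Proposition 11.** *In Example 9, suppose that $A\le A_T$ and $k\ge C(m\mathcal R(A))^2\log m$. Then $\mathbb E\,\mathrm{err}_{\mathcal D}(f_T)\ge c\,\mathcal R(A)$. The same bound holds for the final vector of the perceptron run until it makes no mistakes.*

*Proof.* Complete $e_0,\dots,e_J$ to an orthonormal basis of their span with $a$ and $b$. Apply Theorem 1(i) to every pair of basis vectors. With probability $1-o(1)$, all entries of $R^TR-I$ are $O(\sqrt{\log m/k})$. We work on the intersection of this event, $\mathcal G$, and the event that the sample is typical. It has probability at least $1/10-o(1)$.

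Let $n_j$ be the current number of updates on $b_j$, and $n_H$ the current number of thin updates. By (5), at all times $\|\zeta\|\le32A$ and $\sum_jn_j\le64A/\gamma_1$. In the chosen basis,
$$\|\zeta\|_1\le65A/\gamma_1=65c_0^{-\alpha}m\mathcal R(A).$$
Every point $z$ of the distribution has $\|z\|_1\le\sqrt3$. The assumption on $k$ therefore ensures that, at all times and for all such $z$,
$$|R\zeta\cdot Rz-\zeta\cdot z|\le0.01.\tag{8}$$
Put $\beta=-\gamma_1\zeta\cdot b$, so that $\zeta\cdot b_j=n_j\sigma_1^2-\beta$. A thin update raises $\beta$ by $\gamma_0\gamma_1/2$, and a bulk update lowers it by $\gamma_1^2$.

*Step 1: thin updates persist.* The first step sets $\zeta=o$. We show by induction that afterwards $o$ causes no update, $\zeta\cdot e_0=\pm\sigma_0/2$, and $\beta\ge-0.02$.

First, $\zeta\cdot o\ge\kappa^2-\sigma_0^2/4\ge1/2$, so $o$ causes no update. Next, a bulk update requires $\beta\ge-0.01$ by (8), and hence leaves $\beta\ge-0.02$. Finally, $\zeta\cdot a_\pm=\gamma_0\zeta\cdot a\pm\sigma_0\zeta\cdot e_0$, where
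$$-0.01\le\gamma_0\,\zeta\cdot w+\beta\gamma_0/\gamma_1=\gamma_0\,\zeta\cdot a\le\gamma_0+n_H\gamma_0^2.$$
The thin point whose sign agrees with $\zeta\cdot e_0$ thus causes no update. An update by the other thin point reverses the sign of $\zeta\cdot e_0$. This completes the induction.

The last display also shows that the disagreeing thin point does cause an update as long as $n_H\le A^2/4$. After $\tau$ epochs, therefore,
$$n_H\ge\min\{A^2/4,\ \tau\mu/8\}.$$
The condition $A\le A_T$ gives $T\mu\ge A^2$. In particular $T\ge A^2/K\ge\delta^{-2}$. After $\lfloor T/3\rfloor\ge T/4$ epochs, we thus have $n_H\ge A^2/32$.

*Step 2: $\beta\ge1/2$ whenever $n_H\ge A^2/32$.* If every $n_j$ is at most $1$, then (6) gives
$$\beta\ge\gamma_1\Big(\frac{n_H\gamma_0}2-K\gamma_1-\frac12\Big)\ge\frac{\gamma_1}{\gamma_0}\Big(\frac1{64}-2\delta\Big)\ge1.$$
Otherwise some bulk point has had a repeated update. By (8), such an update requires $\beta\ge0.9$.

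Consider any time at which some sampled bulk point has never been updated. At its latest visit we had $\beta\le0.01$. If it has not yet been visited, the same bound held after the first step. At most $K$ thin updates have occurred since then, so now $\beta\le0.02$.

Hence every sampled bulk point is updated before the first repeated update. From then on, all bulk updates are repeated ones, and each leaves $\beta\ge0.9-\gamma_1^2\ge1/2$. No other update lowers $\beta$. This proves Step 2.

An unseen bulk point has $\zeta\cdot b_j=-\beta$. By (8), it is misclassified by every vector after epoch $\lfloor T/3\rfloor$, however long the run continues. These vectors hold at least two thirds of the votes and include the final vector. ∎

We can now prove the two theorems.

*Proof of Theorem 4.* For the lower bound, let $A=\min\{\sqrt k,m^\alpha,m\}$. Use Lemma 8 if $A<L\sqrt{k_*}$, and Proposition 10 otherwise.

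For the upper bound, draw $m+1$ examples. The expected error equals the expected fraction of them that are misclassified when left out. We bound this fraction in two ways.

First, if $p\ne0$, deleting an example outside the set $I$ of Section 3.2 leaves $p$ unchanged, and that example is classified correctly. Proposition 3 and Lemma 7 bound the expected error by
$$C\big(M^{-1/\alpha}+M\sqrt k/m\big).$$
If $\sqrt k\le m$, the choice $M=(m/\sqrt k)^{\alpha/(1+\alpha)}$ gives $C\mathcal R(\sqrt k)$. For larger $k$ this bound is trivial.

Second, we prove the bound $C\mathcal R(m^\alpha)$, which is trivial for $\alpha\ge1$. Let $\alpha<1$. On $\mathcal G$, the vector $h=p/\|p\|^2=\sum_i\lambda_iRz_i$ is the shortest one with $h\cdot Rz_j\ge1$ for all $j$, and $\|h\|\le2/v_{\min}$.

The solution $h^{(i)}$ without $z_i$ is the projection of $0$ onto $\{u:u\cdot Rz_j\ge1\text{ for }j\ne i\}$. The optimality conditions show that $h$ is the projection of $\lambda_iRz_i$ onto the same set. Projection is nonexpansive, which yields the inequality of [10]:
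$$h^{(i)}\cdot Rz_i\ge1-\lambda_i\|Rz_i\|^2\ge1-4\lambda_i.$$
A leave-one-out error on $\mathcal G$ thus requires $\lambda_i\ge1/4$. Lemma 7 with $A=m^\alpha$ finishes the proof. ∎

*Proof of Theorem 5.* For the lower bound, let $A=\min\{A_T,m\}$ and use Lemma 8 or Proposition 11 as before.

For the upper bound, the error of the vote is at most twice the average error of its voters. Fix $0\le\tau<T$ and $1\le j\le m$, and insert an independent test example $z$ directly after $z_j$. If $z$ never causes an update in the enlarged run, then the vector $h_{\tau m+j}$ of the original run classifies it correctly. Averaging over $\tau$ and $j$ gives
$$\mathbb E\,\mathrm{err}_{\mathcal D}(f_T)\le\frac2m\,\mathbb E\,\#\{i:n_i\ge1\},$$
where the counts refer to $T$ epochs on $m+1$ examples.

Since $n_i\le T$, inequality (5) gives $N\le T\,\#\{i:v_i\le t\}+4\sqrt N/t$ on $\mathcal G$. Hence
$$\sqrt N\le\sqrt{T\,\#\{i:v_i\le t\}}+4/t.$$
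With $t=(Tm)^{-\alpha/(1+2\alpha)}$, condition (1) gives $\mathbb E[1_{\mathcal G}\sqrt N]\le C(Tm)^{\alpha/(1+2\alpha)}$. For $\alpha<1$, (5) and Lemma 7(a) also give $\mathbb E[1_{\mathcal G}\sqrt N]\le Cm^\alpha$, while for $\alpha\ge1$ we have $\mathcal R(m^\alpha)=1$. Now apply Lemma 7(c) with $\lambda_i=n_i$. ∎

## 5 General Robust Factors

Theorem 4 suggests that $k\approx m^2$ is the point at which compression stops protecting the learner. This threshold depends neither on the polynomial form of the robust factor nor on the maximum-margin rule. Define
$$U_{m,k}(\psi)=\sup_{(w,\mathcal D)\in\mathcal C(\psi)}\ \mathbb E\sup_{\zeta\in\mathrm{conv}(S)}\big|\mathrm{err}_{\mathcal D}(R\zeta)-\mathrm{err}_S(R\zeta)\big|.$$
Up to scaling, the inner supremum covers every nonzero nonnegative combination of the signed examples, and hence every iterate of the perceptron.

**Theorem 12.** *Let $k=k(m)$. Then $U_{m,k}(\psi)\to0$ for every $\psi:(0,1)\to(0,1]$ if and only if $k=o(m^2)$.*

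*Proof.* Suppose that $k\ge c\,m^2$ along a subsequence. For large $m$, the matrix $R$ is almost surely injective on the span of $S$, so $\mathrm{err}_S(p)=0$. Theorem 4 with $\alpha=1$ shows that the worst-case expected error of $p$ does not tend to zero.

Conversely, suppose that $k=o(m^2)$. Fix $\psi$ and $\eta\in(0,1/2)$. Below, $C$ depends only on $\eta$, and all $o(1)$ terms are uniform over $\mathcal C(\psi)$.

Add an independent second sample to obtain $z_1,\dots,z_N$ with $N=2m$. Let $P$ be their convex hull, and put
$$\mathcal F=\big\{\{i:R\zeta\cdot Rz_i>0\}:\ \zeta\in P\big\}.$$
Exchanging examples between the two samples does not change $P$. Symmetrization therefore bounds the expected supremum by $\mathbb E\sqrt{2\log(2|\mathcal F|)/m}$.

We will show that, with probability $1-o(1)$, the family $\mathcal F$ shatters no set of size $j=\lceil\eta N\rceil$. Sauer's lemma then gives $|\mathcal F|\le(e/\eta)^{\eta N}$, so that
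$$\limsup_m U_{m,k}(\psi)\le2\sqrt{\eta\log(e/\eta)}.$$
Letting $\eta\to0$ proves the theorem.

*Step 1: shattering forces orthogonality.* Let $I$ be a shattered set of size $j$. The vectors $Rz_i$, $i\in I$, are linearly independent. So we may assume $k\ge j$, and $E=\mathrm{span}\{z_i:i\in I\}$ has dimension $j$.

The compact convex set $\{(R\zeta\cdot Rz_i)_{i\in I}:\zeta\in P\}$ meets every closed orthant. It cannot be strictly separated from the origin, and so contains it. Since $0\notin P$, there is a unit vector $\zeta$ in the cone over $P$ with
$$R\zeta\cdot Ru=0\qquad(u\in E).\tag{9}$$

*Step 2: a net for the cone.* Let $t=\psi(\eta/16)$. With probability $1-o(1)$, at most $\eta N/8$ examples have margin below $t$. Fix such a sample. Let $L$ be the span of these examples, and $Q$ the orthogonal projection onto $L^\perp$.

A unit vector $\zeta=\sum_i\lambda_iz_i$ of the cone satisfies $\sum_i\lambda_iv_i\le1$. Hence $Q\zeta$ lies in the convex hull of $0$ and the points $Qz_i/t$. By Maurey's sampling argument [15], it is within $1/(t\sqrt N)$ of an average of $N$ of these points. There are at most $\binom{2N}N\le4^N$ such averages.

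For a small constant $\kappa>0$, combine them with a $\kappa$-net of the unit ball of $L$. For large $N$, we obtain a set $\mathcal N$ of at most $4^N(3/\kappa)^{\eta N/8}$ vectors in the span of the sample. It does not depend on $R$, and every unit vector $\zeta$ of the cone has some $\zeta'\in\mathcal N$ with
$$\|Q(\zeta-\zeta')\|\le\frac1{t\sqrt N},\qquad\|\zeta-\zeta'\|\le2\kappa.\tag{10}$$
We take $\kappa\le1/4$ and discard the members of $\mathcal N$ of norm below $1/2$.

*Step 3: a union bound.* Since $k\ge\eta N$, Theorem 1(i) shows that, with probability $1-o(1)$,
$$|Ru\cdot Ru'-u\cdot u'|\le C\sqrt{N/k}\,\|u\|\|u'\|$$
throughout the span of the sample. Suppose that this holds together with (9), and choose $\zeta'$ as in (10). The subspace $E'=E\cap L^\perp\cap(\zeta')^\perp$ has dimension $q$ with $\eta N/2\le q\le k$. Every unit vector $u\in E'$ satisfies
$$|Ru\cdot R\zeta'|=|Ru\cdot R(\zeta'-\zeta)|\le\frac1{t\sqrt N}+2C\kappa\sqrt{N/k}\le3C\kappa\sqrt{N/k}.\tag{11}$$
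The last inequality holds for large $N$ because $k=o(N^2)$.

Now fix $I$ and $\zeta'$. Since $E'\perp\zeta'$, the supremum of $|Ru\cdot R\zeta'|$ over unit vectors $u\in E'$ is distributed as $\|\zeta'\|\chi_k\chi_q/k$, with independent chi variables. If (11) holds, then one of $\chi_k/\sqrt k$ and $\chi_q/\sqrt q$ is at most $\sqrt{C\kappa}$, after enlarging $C$. By the bound $\Pr\{\chi_l\le u\sqrt l\}\le(\sqrt e\,u)^l$, this has probability at most $2(eC\kappa)^{\eta N/4}$ when $eC\kappa<1$.

Summing over all $I$ and $\zeta'$ gives at most
$$2^N\cdot4^N(3/\kappa)^{\eta N/8}\cdot2(eC\kappa)^{\eta N/4}.$$
This tends to zero if $\kappa$ is small enough in terms of $\eta$. ∎

**Corollary 13.** *Let $k=k(m)\ge m$, and consider the maximum-margin classifier and the perceptron run until it makes no mistakes.*

*(a) If $k=o(m^2)$, the expected errors of both tend to zero uniformly over every class $\mathcal C(\psi)$.*

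*(b) On $\mathcal A_1$, this conclusion fails for the maximum-margin classifier whenever $k\ne o(m^2)$, and for the perceptron whenever $k\ge m^2\log m$.*

*Proof.* For $k\ge m$, the compressed sample is almost surely separable. Both learners then return a positive multiple of a point of $R\,\mathrm{conv}(S)$ with zero training error, so (a) follows from Theorem 12. For (b), use Theorem 4 for the maximum-margin classifier. For the perceptron, use Proposition 11 with $\alpha=1$, $T\ge m^2$ and $A=c\,m$ for a small constant $c$. ∎

## 6 Conclusion

Small margins alone can make compressed learners overfit noiseless data. Under a polynomial robust factor, we determined the worst-case error of the maximum-margin classifier for all $k\ge Ck_*$, and that of the voted-perceptron for every number of epochs when $k$ is sufficiently large. For these learners, a guarantee that is uniform in large $k$ and in $T$ exists exactly when $\alpha<1$. For general robust factors, uniform convergence over the cone of the sample holds exactly when $k=o(m^2)$.

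Two gaps remain for the perceptron. We have not determined its rate when $k$ lies between the two conditions of Theorem 5, and its threshold in Corollary 13 is located only up to a factor of $\log m$.
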